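# A time-domain preconditioner with a local computational frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stolk's time-domain preconditioner solves a discrete Helmholtz equation by time stepping in an artificial wave equation. We ask how fast such a computational time domain can be made when the velocity contrast $\rho$ is large. We construct an explicit recurrence in which the computational frequency varies from point to point. For dissipative matrices with slowly varying local spectral bounds, its step count is controlled by a locally weighted norm of the inverse. For second order finite differences in a fixed smooth nontrapping medium with a weak absorbing layer, at high frequency and fixed points per wavelength, $O(L/h)$ steps give any fixed accuracy. Here $L$ is the Euclidean length of the longest ray, $h$ is the grid spacing, and the constant does not depend on the medium. In a layered model this order is optimal among nearest-neighbor methods. In the same model the leapfrog preconditioner needs at least of order $\rho/h$ steps to approximate the inverse, and of order $\sqrt\rho/h$ steps after the best possible diagonal rescaling.

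## 1. Introduction

Explicit time stepping computes time-harmonic waves with little memory and only local communication. Its cost depends on the number of steps that a wave needs to leave the domain. On a uniform grid the largest velocity limits the time step, while the smallest velocity can determine the travel time. The cost then contains the contrast $\rho=c_{\max}/c_{\min}$ as a factor.

Exact controllability [3] and WaveHoltz [2] use the physical wave equation. Convergence rates for WaveHoltz in terms of the eigenvalues of the semi-discrete system are given in [10]. The time step restriction can be avoided by solving an elliptic problem in each step [1], and a Schrödinger-type evolution is used in [5].

Stolk [12] starts instead from a linear system
$$HU=F,\qquad H=H_1+iH_2,\qquad H_1=H_1^*,\quad H_2\ge0, \tag{1}$$
and builds a wave equation around it. The frequency $\omega$ of this equation is a computational parameter. For $H_2=0$ he obtains a step count proportional to $\|H^{-1}\|$. He also observes that the CFL bound of his scheme is independent of the velocity, and that a diagonal rescaling of $H$ approximately restores the physical scheme. One system thus has many time domains. *Which is the fastest, and can the contrast be removed from the cost?*

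A heuristic calculation shows what rescaling can do. It produces the equations
$$m\,\partial_t^2u-\Delta u+(m\omega^2-k^2)u=f,$$
where $k(x)$ is the physical wavenumber and the mass $m(x)$ is free. The CFL condition can be normalized to $m\ge1$, and positivity of the energy suggests $m\omega^2\ge k^2$. The group velocity is then
$$\frac{k}{m\omega}\le\min\Big(\frac k\omega,\frac\omega k\Big).$$
Whatever $\omega$ is chosen, this is at most $\rho^{-1/2}$ somewhere. To do better, $\omega$ should depend on position.

We construct such a scheme in three steps. First, each unknown is assigned a local frequency. Second, $U$ is made the steady state of an evolution whose coefficients scale with this frequency. An auxiliary field provides stability without changing the steady state. Third, the evolution is discretized and the forcing is switched on by a window, as in [12]. Each time step requires one multiplication by $H$.

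Theorem 2 bounds the error of this scheme for any invertible, normalized matrix (1) with a local frequency in the sense of Definition 2. Theorem 3 expresses the bound in terms of ray lengths for smooth nontrapping media. For the layered model of Section 3.2 and small $h$, Theorems 3 and 4 give the following step counts. They refer to a small fixed relative error in the diagonally weighted norms specified there.

| Approximate solution operator | Number of steps |
|---|---|
| Leapfrog, unscaled or with the physical mass | at least $c\rho/h$ |
| Leapfrog, with the best rescaling, frequency and time step | between $c\sqrt\rho/h$ and $C\sqrt\rho/h$ |
| Local frequency | at most $C/h$ |
| Any method using only $H$ and diagonal matrices | at least $1/(4h)$ |

The leapfrog lower bounds concern the preconditioner itself, without Krylov acceleration.

Several ingredients have antecedents. Local modification of a pseudo-time evolution is common in computational fluid dynamics [13]. With a constant local frequency our recurrence is a stationary multistep method, cf. [9], with complex momentum, cf. [8]. The stability proof uses a complex variant of the IMS localization formula [4]. The relation between resolvent norms and the longest ray is established for the continuous problem in [6], and we prove the discrete weighted bound that we need by the usual escape function method. The support argument behind the last row of the table is standard, see for example [5]. To our knowledge the recurrence, its contrast-independent step count and the sharp bound for rescaled leapfrog schemes are new.

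Section 2 defines the methods and Section 3 the examples. Section 4 analyzes the new recurrence, and Section 5 compares it with leapfrog schemes. Section 6 contains concluding remarks. An appendix shows that slow variation of the local frequency cannot be dropped.

## 2. Method

We write $\langle u,v\rangle=\sum u_j\bar v_j$ and $\|u\|_W^2=\langle Wu,u\rangle$. For $W>0$ the induced operator norm is also denoted by $\|\cdot\|_W$. We fix a non-increasing window $\chi\in C^\infty(\mathbb R)$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. The positive constants $c,C$ depend at most on $\chi$ and on the space dimension $d$.

### 2.1. Leapfrog schemes with a mass matrix

**Definition 1.** Let $M$ be a positive diagonal matrix and $0<\theta<\pi$. Put $K=H_1+4\sin^2(\theta/2)M$. The pair $(M,\theta)$ is *stable* if $0\le K<4M$. We set $S_n^{M,\theta}F=e^{-in\theta}u_n$, where $u_m=0$ for $m\le0$ and
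$$M(u_{m+1}-2u_m+u_{m-1})+Ku_m+\frac{H_2}{2\sin\theta}(u_{m+1}-u_{m-1})=\chi\big(1-\tfrac mn\big)e^{im\theta}F. \tag{2}$$

This is the frequency adapted scheme of [12], with its stability conditions, applied to $DHD$ for a positive diagonal $D$. In the notation of that paper, $\theta=\omega\Delta t$ and $M=\alpha\Delta t^{-2}D^{-2}$.

### 2.2. Local frequencies

**Definition 2.** The matrix (1) is *normalized* if $\sum_l|(H_1)_{jl}|\le1$ for all $j$. A *local frequency* for it is a matrix $Q=\operatorname{diag}(q_j)$, with $0<q_j\le1$, such that
$$H_1\ge-Q^2,\qquad 0\le H_2\le Q^2, \tag{3}$$
$$|q_j^{-1}-q_l^{-1}|\le1\quad\text{whenever }(H_1)_{jl}\ne0. \tag{4}$$
If $H$ is invertible, we put
$$\Lambda=\max\big(\|Q^{1/2}H^{-1}Q^{1/2}\|,\ q_{\min}^{-1}\big).$$

The matrix $H_2$ need not be diagonal. Suppose that (3) holds with numbers $a_j\in(0,1]$ in place of $q_j$. Then a local frequency is given by
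$$q_j^{-1}=\min_l\big(a_l^{-1}+\operatorname{dist}(j,l)\big),$$
where the distance is taken in the graph of $H_1$. Discontinuous coefficients are therefore allowed.

### 2.3. The recurrence

The obvious way to localize the frequency is to use $(\partial_t+iQ)^2+H+Q^2$. This is a Klein–Gordon operator with an electric potential, and such operators can have exponentially growing solutions [11]. We use instead
$$\ddot u+(1+4i)Q\dot u-2Qy=\tau(f-Hu),\qquad \dot y+(1+i)Qy=Q\dot u .$$
Here $\tau>0$ is an absolute constant, fixed in Theorem 1.

**Definition 3.** Start from $u_0=v_{-1/2}=y_{-1/2}=0$. Write $v_m=\frac12(v_{m+1/2}+v_{m-1/2})$, and likewise for $y_m$. The *local frequency recurrence* is
$$\begin{aligned}
v_{m+1/2}-v_{m-1/2}+(1+4i)Qv_m-2Qy_m&=\tau(f_m-Hu_m),\\
y_{m+1/2}-y_{m-1/2}+(1+i)Qy_m-Qv_m&=0,\\
u_{m+1}&=u_m+v_{m+1/2}.
\end{aligned} \tag{5}$$
With $f_m=\chi(1-m/n)F$, we set $S_nF=u_n$.

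At each point, (5) is a $2\times2$ system for $v_{m+1/2}$ and $y_{m+1/2}$. Its determinant is $(1+\frac{1+2i}2q_j)(1+\frac{1+3i}2q_j)\ne0$. The scheme is therefore explicit, and its state consists of three vectors.

To compute its symbol, let
$$s=2\,\frac{z-1}{z+1},\qquad \lambda=1-\frac{s^2}4=\frac{4z}{(z+1)^2}.$$
For sequences proportional to $z^m$, each difference in (5) is $s$ times the corresponding average, and $v_m=(s/\lambda)u_m$. Eliminating $v$ and $y$ gives $\Gamma(z)u=f$, where
$$\Gamma(z)=H+\frac{Q^2\varphi(sQ^{-1})}{\tau\lambda}, \tag{6}$$
$$\varphi(\sigma)=\sigma\Big(\sigma+1+4i-\frac2{\sigma+1+i}\Big)=\frac{\sigma(\sigma+1+2i)(\sigma+1+3i)}{\sigma+1+i}.$$
In particular $\Gamma(1)=H$. The causal Green's function is given by the expansion $\Gamma(z)^{-1}=\sum_{m\ge1}\Phi_mz^{-m}$ at infinity, and
$$S_n=\sum_{m\ge1}\chi(m/n)\Phi_m. \tag{7}$$

## 3. Examples

### 3.1. Finite differences in a smooth medium

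Let $d\ge2$ and $\Omega=(-2,2)^d$. Let $a,b$ be smooth functions on $\mathbb R^d$, bounded together with their derivatives, such that
$$\inf a>0,\qquad a\le1,\qquad b\ge0,\qquad b\ge1\ \text{ outside }(-1,1)^d.$$
For functions on $\Omega\cap h\mathbb Z^d$, extended by zero, put
$$(Hu)(x)=\sum_{j=1}^d\big(2u(x)-u(x+he_j)-u(x-he_j)\big)-a(x)^2u(x)+ih\,a(x)b(x)u(x). \tag{8}$$
This is $h^2$ times the standard discretization of $-\Delta-k^2+ikb$, with $k=a/h$. The limit $h\to0$ is the high-frequency limit with $2\pi/a(x)$ points per wavelength. The meaning of "small $h$" and the constants in $O(\cdot)$ may depend on $a$ and $b$. The constants $c,C$ do not.

For small $h$, the matrix $Q=\operatorname{diag}a(x)$ is a local frequency for the normalized matrix $H/(4d)$. We write $S_n$ for the resulting approximation to $H^{-1}$.

*Rays* are the Hamiltonian trajectories in $\{p=0\}\subset\mathbb R^d\times\mathbb T^d$ of
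$$p(x,\xi)=\sum_j(2-2\cos\xi_j)-a(x)^2.$$
Along a ray $\dot x_j=2\sin\xi_j$ and $|\xi_j|\le\pi/3$, so that
$$\sqrt3\,a\le|\dot x|\le2a. \tag{9}$$

### 3.2. A layered model

By a *layered model of contrast $\rho\ge1$* we mean a medium as above with two further properties:

- $a=a(x_1)$ is non-increasing, with $a=1$ for $x_1\le-\frac18$ and $a=1/\rho$ for $x_1\ge\frac18$;
- $b=0$ on $[-\frac34,\frac34]^d$.

We call these two half-spaces the slow and the fast layer.

Along a ray, $\xi_2,\dots,\xi_d$ are constant and $\xi_1$ is monotone. Hence $x_2,\dots,x_d$ are monotone and $x_1$ changes direction at most once. The part of a ray in $\Omega$ therefore has length at most $4(d+1)$, for every $\rho$.

## 4. Analysis

### 4.1. Stability

We test (6) with a multiplier that depends on the ratio of the temporal frequency to the local frequency. The properties of $\varphi$ needed for this are $\varphi'(0)=5i$ and, for real $t$,
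$$\operatorname{Im}\varphi(it)=\frac{t^2(t+2)}{1+(t+1)^2},\qquad \operatorname{Re}\varphi(it)=-t\Big(t+4+\frac{2(t+1)}{1+(t+1)^2}\Big). \tag{10}$$
The imaginary part changes sign only at $t=-2$, and the real part is positive on $(-3,0)$. The multiplier will turn from $-i$ to $i$ inside this interval.

Fix a real $\eta\in C_c^\infty(-3,-1)$, even about $-2$, with $\eta(-2)\ne0$ and $\int\eta^2=1$. Define
$$\zeta(t)=\eta(t)e^{it},\qquad \mu(t)=\eta(t)^2+i\Big(2\int_{-\infty}^t\eta^2-1\Big).$$
Then $\mu=i$ for $t\ge-1$, $\mu=-i$ for $t\le-3$, and $\operatorname{Im}\mu$ has the sign of $t+2$. Moreover
$$\operatorname{Re}\mu=|\zeta|^2,\qquad \mu'=2\bar\zeta\zeta'. \tag{11}$$

**Lemma 1.** *There are $c_1>0$ and $r_0\in(0,1]$ such that*
$$\operatorname{Re}\big(\overline{\mu(t)}\,\varphi(r+it)\big)\ge c_1\big(r+\min(t^2,|t|)\big),\qquad 0\le r\le r_0,\ t\in\mathbb R.$$

*Proof.* For $r=0$ the left side is $\eta^2\operatorname{Re}\varphi+\operatorname{Im}\mu\operatorname{Im}\varphi$. By (10) it is positive for $t\ne0$, asymptotic to $t^2$ at zero, and asymptotic to $|t|$ at infinity. This proves the case $r=0$.

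Choose $t_0\in(0,1)$ such that $\operatorname{Im}\varphi'(r+it)\ge1$ for $0\le r\le t_0$ and $|t|\le t_0$. For these $t$ we have $\mu=i$, and integration in $r$ gives the claim. For $|t|\ge t_0$ and $0\le r\le t_0$ we have
$$1+|\varphi'(r+it)|\le C\min(t^2,|t|).$$
The claim there follows from the case $r=0$ if $r_0$ is small. ∎

The next lemma shows that the spatial variation of the multiplier costs at most a constant times the gain in Lemma 1.

**Lemma 2.** *Let $H$ be normalized, with local frequency $Q$. Let $\nu\in[-10,10]$, and put $t_j=\nu/q_j$ and $\kappa_j=\min(\nu^2,q_j|\nu|)$. Denote the matrix $\operatorname{diag}\mu(t_j)$ by $\mu$. Then*
$$\operatorname{Re}\langle Hu,\mu u\rangle\ge-C\sum_j\kappa_j|u_j|^2.$$

*Proof.* Write also $\zeta=\operatorname{diag}\zeta(t_j)$, and let
$$R(t,t')=\tfrac12\big(\overline{\mu(t)}+\mu(t')\big)-\overline{\zeta(t)}\zeta(t').$$
Since $H_1$ is Hermitian,
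$$\operatorname{Re}\langle H_1u,\mu u\rangle=\langle H_1\zeta u,\zeta u\rangle+\sum_{j,l}(H_1)_{jl}R(t_j,t_l)u_l\bar u_j. \tag{12}$$
By (11), both $R$ and $\partial_{t'}R$ vanish at $t'=t$. Thus $|R(t,t')|\le C|t-t'|^2$. In addition $R=0$ if both arguments are at least $-1$, or both are at most $-3$.

If $(H_1)_{jl}\ne0$, then $|t_j-t_l|\le|\nu|\le10$ by (4). A nonzero term of the sum in (12) therefore has $|t_j|,|t_l|\le13$, and so
$$|R(t_j,t_l)|\le C\nu^2\le13C\sqrt{\kappa_j\kappa_l}.$$
By the normalization, the sum is at most $C\sum\kappa_j|u_j|^2$ in modulus.

Put $w=(\mu-i)u$. From (3) we get $\langle H_1\zeta u,\zeta u\rangle\ge-\|Q\zeta u\|^2$ and
$$\operatorname{Re}\langle iH_2u,\mu u\rangle\ge\|u\|_{H_2}^2-\|u\|_{H_2}\|w\|_{H_2}\ge-\tfrac14\|Qw\|^2.$$
Both $\zeta u$ and $w$ are supported where $|t_j|\ge1$, and there $q_j^2\le\kappa_j$. ∎

**Theorem 1.** *There are absolute constants $\tau,\gamma_0,C>0$ with the following property. If $H$ is normalized and has local frequency $Q$, then $\Gamma(z)$ is invertible for all $|z|>1$, and*
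$$\|Q^{1/2}\Gamma(z)^{-1}Q^{1/2}\|\le C/\gamma\qquad\text{for }|z|=e^\gamma,\quad0<\gamma\le\gamma_0q_{\min}. \tag{13}$$

*Proof.* Take $\gamma_0=r_0/31$ and $\tau\le\frac14$, and write $s=\varepsilon+i\nu$. We have $\|H\|\le2$, $|\lambda|\ge\frac12$ and $\varepsilon=|\lambda|\sinh\gamma$.

Suppose first that $|s|\ge10$. If $|\sigma|\ge10$ and $\operatorname{Re}\sigma\ge0$, then
$$|\varphi(\sigma)|\ge|\sigma|\big(|\sigma|-\sqrt{17}-2\big)\ge|\sigma|^2/3.$$
Also $|\lambda|\le|s|^2/3$. The diagonal term in (6) thus has entries of modulus at least $1/\tau\ge4$. Hence $\|\Gamma(z)^{-1}\|\le\frac12$, which implies (13).

Suppose next that $|s|\le10$. Then $|\lambda|\le26$, so
$$\gamma/2\le\varepsilon\le31\gamma\le r_0q_{\min}.$$
It follows that $0<\operatorname{Re}\lambda\le26$, while $\operatorname{Im}\lambda=-\varepsilon\nu/2$. Considering $|\nu|\le q_j$ and $|\nu|\ge q_j$ separately gives $\varepsilon|\nu|\le\varepsilon q_j+\kappa_j$ for every $j$. Lemmas 1 and 2 now yield
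$$\operatorname{Re}\langle\tau\lambda\Gamma(z)u,\mu u\rangle\ge(c_1-C\tau)\sum_j(\varepsilon q_j+\kappa_j)|u_j|^2.$$
Fix $\tau$ so that $C\tau\le c_1/2$. The right side is then at least $c\gamma\|u\|_Q^2$, and the left side is at most $C\|\Gamma(z)u\|_{Q^{-1}}\|u\|_Q$. This proves (13).

Finally, replace $H$ by $\alpha H$ with $0\le\alpha\le1$. The hypotheses remain valid, so $\det(z^{-1}\Gamma(z))$ has no zeros on $|z|=e^\gamma$. This function is holomorphic for $1<|z|\le\infty$. By the argument principle, its number of zeros outside the circle is independent of $\alpha$. For $\alpha=0$ there are none, because $\varphi$ has no zeros in the open right half-plane. Since $\gamma$ can be arbitrarily small, $\Gamma(z)$ is invertible for all $|z|>1$. ∎

### 4.2. Speed of convergence

The following lemma turns a bound such as (13) into an error estimate. It will also be applied to leapfrog schemes.

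**Lemma 3.** *Let $\Gamma(z)$ be any matrix function with $\Gamma(z)^{-1}=\sum_{m\ge1}\Phi_mz^{-m}$ for $|z|>1$, and define $S_n$ by (7). Let $W>0$ and $1\le\Lambda\le n$, with $\|W^{1/2}H^{-1}W^{1/2}\|\le\Lambda$. Suppose that on $|z|=e^{1/n}$*
$$\|W^{1/2}\Gamma^{-1}W^{1/2}\|\le C_0n,\qquad\|W^{-1/2}(\Gamma-H)W^{-1/2}\|\le C_0|z-1|\,(1+\Lambda|z-1|).$$
*Then $\|I-S_nH\|_W\le C'\Lambda/n$, where $C'$ depends only on $C_0$ and $\chi$.*

*Proof.* By a congruence we may assume $W=I$. Constants in this proof may depend on $C_0$. Put
$$E(z)=\Gamma(z)^{-1}\frac{\Gamma(z)-H}{z-1}=\sum_{m\ge0}\Big(I-\sum_{j=1}^m\Phi_jH\Big)z^{-m-1}.$$
Let $w(z)=\sum w_mz^m$, where $w_m=\chi(\frac mn)-\chi(\frac{m+1}n)$. Since $\sum_{m\ge j}w_m=\chi(j/n)$,
$$I-S_nH=\frac1{2\pi i}\oint_{|z|=e^{1/n}}w(z)E(z)\,dz.$$
The $w_m$ are nonnegative, sum to one and vanish outside $0\le m<n$. Their third differences are bounded by $Cn^{-4}$. Hence $|w(z)|\le C(1+n|z-1|)^{-3}$ on the contour.

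Let $c_0=\min(1,1/(4C_0))$. Where $\Lambda|z-1|\le c_0$, we have $\|\Gamma-H\|\le2C_0|z-1|\le1/(2\Lambda)$. A Neumann series gives $\|\Gamma^{-1}\|\le2\Lambda$, and so $\|E\|\le4C_0\Lambda$. This part of the contour contributes at most $C\Lambda/n$.

On the remaining part $\|E\|\le Cn\Lambda|z-1|$. Its contribution is at most
$$\frac{C\Lambda}{n^2}\int_{|z-1|\ge c_0/\Lambda}\frac{|dz|}{|z-1|^2}\le\frac{C\Lambda^2}{n^2}\le\frac{C\Lambda}n.\qquad∎$$

**Theorem 2.** *Let $H$ be invertible and normalized, with local frequency $Q$. Then*
$$\|I-S_nH\|_Q\le C\Lambda/n\qquad\text{for }n\ge C\Lambda.$$
*For $n=\lceil2C\Lambda\rceil$ and $0<\epsilon\le\frac12$, the iteration $U\leftarrow U+S_n(F-HU)$, started at zero, reaches relative error $\epsilon$ in $\|\cdot\|_Q$ after $O(\Lambda\log(1/\epsilon))$ multiplications by $H$. The constants depend only on $\chi$.*

*Proof.* By (6), the matrix $\tau(\Gamma-H)$ is diagonal, with entries
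$$\frac{(z-1)^2}z+\frac{z-z^{-1}}2\,q_j\Big(1+4i-\frac2{s/q_j+1+i}\Big).$$
For $1<|z|\le e$ these are bounded by $C|z-1|(q_j+|z-1|)$. Since $q_j\ge1/\Lambda$, the second contour bound in Lemma 3 holds with $W=Q$. The first follows from Theorem 1 when $n\ge\Lambda/\gamma_0$. For the stated choice of $n$, each iteration at least halves the error. ∎

If $H$ is Hermitian and indefinite, the constant choice $Q^2=-\lambda_{\min}(H)I$ gives a count proportional to the inverse spectral gap, as in [12]. The gain comes from letting $Q$ vary.

### 4.3. Nontrapping media

**Theorem 3.** *Let $H$ and $Q$ be as in Section 3.1. Suppose that the part of each ray in $\Omega$ has Euclidean length at most $L$, where $L\ge1$. Then, for small $h$,*
$$\|Q^{1/2}H^{-1}Q^{1/2}\|\le CL/h, \tag{14}$$
*and $\|I-S_nH\|_Q\le CL/(hn)$ for $n\ge CL/h$. The constant $C$ is independent of $a$ and $b$.*

*Proof.* By Theorem 2 it suffices to prove (14), since $q_{\min}^{-1}\le1/h$ for small $h$.

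*Calculus.* We use the elementary calculus of difference operators, cf. [7]. For a finite sum $g=\sum_\alpha g_\alpha(x)e^{i\alpha\cdot\xi}$, whose coefficients are bounded with all derivatives, put
$$\operatorname{Op}(g)u(x)=\sum_\alpha g_\alpha(x+h\alpha/2)\,u(x+h\alpha).$$
This operator has norm at most $\sum\sup|g_\alpha|$, and it is Hermitian if $g$ is real. Taylor's formula gives
$$\operatorname{Op}(g)\operatorname{Op}(\tilde g)=\operatorname{Op}(g\tilde g)+O(h),\qquad i[\operatorname{Op}(p),\operatorname{Op}(g)]=h\operatorname{Op}(\{p,g\})+O(h^2),$$
where $\{p,g\}=\partial_\xi p\cdot\partial_xg-\partial_xp\cdot\partial_\xi g$. If $\inf g>0$, then $\operatorname{Op}(g)\ge0$ for small $h$. To see this, approximate $(g-\frac12\inf g)^{1/2}$ in $C^{d+1}$ by a Fejér mean in $\xi$, and use the product formula.

*Escape function.* Let $X=a^{-1}\{p,\cdot\}$, with flow $(x_t,\xi_t)$. By (9), a ray spends time at most $L$ in $\Omega$ under this flow. Fix $\psi\in C_c^\infty(\Omega;[0,1])$ with $\psi=1$ on $[-1,1]^d$, and put
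$$\ell_0=\int_0^{2L}\Big(1-\frac t{2L}\Big)\psi(x_{-t})\,dt,\qquad \ell=\psi\ell_0.$$
Then $0\le\ell\le\ell_0\le L$. On $\{p=0\}$,
$$X\ell_0=\psi-\frac1{2L}\int_0^{2L}\psi(x_{-t})\,dt\ge\psi-\frac12.$$
On this set, therefore, $X\ell\ge\frac12$ over $[-1,1]^d$ and $X\ell\ge-CL$ elsewhere. For a constant $\beta=CL\ge1$ we obtain $X\ell+2\beta b\ge\frac12$ there.

Replace $\ell$ by a Fejér mean in $\xi$ of sufficiently high order. It still satisfies $0\le\ell\le L$ and vanishes for $x\notin\operatorname{supp}\psi$. The last inequality holds with $\frac13$ in place of $\frac12$.

Choose $\tilde\psi\in C_c^\infty(\Omega;[0,1])$ equal to one on $\operatorname{supp}\psi$. For a sufficiently large $A$, depending on the medium, the symbol
$$\tfrac12\{p,\ell\}+ab(\ell+\beta)-\tfrac a8+A\tilde\psi^2p^2$$
has positive infimum. Over $\operatorname{supp}\psi$ this follows by compactness, since the symbol is at least $a/24$ on $\{p=0\}$. Elsewhere it is at least $a(\beta-\frac18)$.

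*The estimate.* Let $P=\operatorname{Op}(\ell)+\beta$. For small $h$ it preserves functions supported in $\Omega$. The calculus gives $\|P\|_Q\le L+\beta+1$ and
$$\begin{aligned}
\operatorname{Im}\langle Hu,Pu\rangle&=h\big\langle\operatorname{Op}\big(\tfrac12\{p,\ell\}+ab(\ell+\beta)\big)u,u\big\rangle+O(h^2)\|u\|^2\\
&\ge\tfrac h8\|u\|_Q^2-hA\|H_1u\|^2-O(h^2)\|u\|^2.
\end{aligned}$$
Let $\|u\|_Q=1$. We must show that $\|Hu\|_{Q^{-1}}\ge ch/L$, so we may assume $\|Hu\|_{Q^{-1}}\le h$. Then $\|H_1u\|=O(h)$, and the preceding inequality gives
$$CL\|Hu\|_{Q^{-1}}\ge h/8-O(h^2).$$
This proves (14). ∎

## 5. Comparison with rescaled leapfrog schemes

In a layered model, Theorem 3 gives $\|I-S_nH\|_Q\le C/(hn)$ for $n\ge C/h$, with $C$ independent of $\rho$. We now determine what rescaling alone can achieve. The mass matrix may oscillate on the scale of the grid, so the group velocity argument of the introduction does not suffice.

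**Theorem 4.** *Fix a layered model of contrast $\rho$. For small $h$ the following statements hold.*

*(i) Let $(M,\theta)$ be any stable pair, and let $W$ be one of $I,Q,M$. If $\|I-S_n^{M,\theta}H\|_W\le1/(24d)$, then $n\ge c\sqrt\rho/h$. If in addition $M$ is a multiple of $I$ or of $Q^2$, then $n\ge c\rho/h$.*

*(ii) The pair given by $M=2dI+2\rho Q^2$ and $2\sin(\theta/2)=\rho^{-1/2}$ is stable, and*
$$\|I-S_n^{M,\theta}H\|_M\le\frac{C\sqrt\rho}{hn}\qquad\text{for }n\ge C\sqrt\rho/h.$$

*(iii) There is an $F\ne0$ with the following property. Every vector formed from $F$ by linear combinations, diagonal matrices and fewer than $1/(4h)$ multiplications by $H$ has relative error at least $\frac12$ in $\|\cdot\|_Q$, as an approximation to $H^{-1}F$.*

In (i), multiples of $I$ give the unscaled method of [12], and multiples of $Q^2$ give the physical mass. The proof uses one beam in each layer and an energy estimate.

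**Lemma 4.** *Let $a_*\in\{1,1/\rho\}$ be the value of $a$ in one of the two layers, and define $\xi\in(0,\pi/3]$ by $2\sin(\xi/2)=a_*$. For small $h$ there is a unit vector $U$, supported in that layer and in $\frac14\le|x_1|\le\frac12$, such that*
$$HU=H_2G+R,\qquad\|G\|_{H_2}^2\le Cha_*,\qquad\|R\|=O(h^2).$$
*Up to normalization, $U$ is $e^{i\xi x_2/h}$ times a fixed function in $C_c^\infty(\Omega)$. The cube $[-\frac12,\frac12]^d$ contains at least $\frac13-o(1)$ of its squared norm.*

*Proof.* Fix a smooth function $\phi\ne0$ of the variables other than $x_2$. Take it supported where $\frac14\le|x_1|\le\frac12$ in the given layer, and $|x_j|\le\frac12$ for $j\ge3$. Fix $\Psi\in C_c^\infty((-\frac12,\frac12);[0,1])$ with $\Psi(0)=1$. Put
$$B(x)=\int_0^{x_2}b\,dx_2,\qquad U=h^{d/2}\phi\,\Psi(B)\,e^{i\xi x_2/h}.$$
Over the support of $\phi$, the factor $\Psi(B)$ equals one for $|x_2|\le\frac12$. It vanishes for $|x_2|\ge\frac32$, because $|B|\ge|x_2|-1$. This gives the statement about the cube, and $c\le\|U\|\le C$.

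Taylor expansion in (8) gives $HU=H_2G+R$, with $\|R\|=O(h^2)$ and
$$G=ih^{d/2}\phi\,\big(\Psi(B)-2\cos(\xi/2)\Psi'(B)\big)e^{i\xi x_2/h}.$$
The quantity $\|G\|_{H_2}^2/(ha_*)$ is a Riemann sum. Its limit is bounded independently of the medium, since $b\,dx_2=dB$. Finally normalize $U$. ∎

**Lemma 5.** *Let $(M,\theta)$ be stable, $F=H_2G+R$ and $V=S_n^{M,\theta}F$. Then*
$$\sin^2\tfrac\theta2\,\|V\|_{4M-K}^2+\cos^2\tfrac\theta2\,\|V\|_K^2\le CE_*,\qquad E_*=n\sin\theta\,\|G\|_{H_2}^2+n^2\|R\|_{M^{-1}}^2.$$

*Proof.* We use the standard leapfrog energy, as in [12],
$$\mathcal E(u,u')=\tfrac14\|u-u'\|_{4M-K}^2+\tfrac14\|u+u'\|_K^2.$$
Consider (2) with any forcing $c_mF$, $|c_m|\le1$, and put $\delta_m=u_{m+1}-u_{m-1}$. Then
$$\begin{aligned}
\mathcal E(u_{m+1},u_m)-\mathcal E(u_m,u_{m-1})&=\operatorname{Re}\langle c_mF,\delta_m\rangle-\frac{\|\delta_m\|_{H_2}^2}{2\sin\theta}\\
&\le\tfrac12\sin\theta\,\|G\|_{H_2}^2+\|R\|_{M^{-1}}\|\delta_m\|_M.
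\end{aligned}$$
Let $\mathcal E_{\max}=\max_{m\le n}\mathcal E(u_{m+1},u_m)$. We have
$$\delta_m=(u_{m+1}-u_m)+(u_m-u_{m-1})=(u_{m+1}+u_m)-(u_m+u_{m-1}).$$
For $m\le n$, both $\|\delta_m\|_{4M-K}^2$ and $\|\delta_m\|_K^2$ are therefore at most $16\mathcal E_{\max}$. Thus $\|\delta_m\|_M^2\le8\mathcal E_{\max}$. Summing the energy inequality gives
$$\mathcal E_{\max}+\max_{m\le n}\|\delta_m\|_M^2\le CE_*. \tag{15}$$

Now take the windowed forcing of (2). The sequence $r_m=u_{m+1}-e^{i\theta}u_m$ vanishes for $m\le0$ and solves the same recurrence with $|c_m|\le C/n$. By (15) and linearity, $\|r_{m+1}-r_{m-1}\|_M\le C\sqrt{E_*}/n$. Summation gives $\|r_n\|_M^2\le CE_*$. The left side in the lemma equals
$$\mathcal E(e^{i\theta}u_n,u_n)\le2\mathcal E(u_{n+1},u_n)+2\|r_n\|_M^2\le CE_*.\qquad∎$$

*Proof of Theorem 4.* **(i)** We may assume $n\le\rho/h$. Put $T=\tan(\theta/2)$. The diagonal entries of $4M-K$ are positive, so
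$$4\cos^2(\theta/2)M\ge3I. \tag{16}$$
Let $U$ be either beam and $V=S_n^{M,\theta}HU$. Lemmas 4 and 5, together with (16), give
$$\mathcal N:=T^2\|V\|_{4M-K}^2+\|V\|_K^2\le Cnh\,Ta_*+O(h^2), \tag{17}$$
uniformly in $M$, $\theta$ and $n$. Also
$$\mathcal N\ge4\sin^2(\theta/2)\|V\|_M^2. \tag{18}$$
We claim that $\mathcal N\ge c$ for the slow beam and $\mathcal N\ge cT^2$ for the fast beam.

For the slow beam, let $Z$ be the diagonal unitary matrix equal to $e^{-i\xi x_2/h}$ for $x_1\le-\frac14$, and to one elsewhere. It removes the oscillation of $U$. Hence
$$\langle H_1U,U\rangle=O(h),\qquad\langle H_1ZU,ZU\rangle=-1+O(h).$$
Since $K\ge0$ and $Z$ commutes with $M$,
$$4\sin^2(\theta/2)\|U\|_M^2\ge1-O(h)\qquad\text{for the slow beam}. \tag{19}$$

If $W=M$, then $\|V\|_M\ge\frac12\|U\|_M$ for both beams. The claim follows from (16), (18) and (19).

If $W=I$ or $W=Q$, then $W$ is constant in each layer. The restriction of $V-U$ to the layer of $U$ thus has Euclidean norm at most $1/(24d)$. For the fast beam, $\|V\|\ge\frac12$, and (16) and (18) give the claim. For the slow beam, consider
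$$J=H_1-Z^*H_1Z=K-Z^*KZ\le K.$$
This matrix has norm at most $4d$. Its entries vanish unless both indices lie in the slow layer. Therefore
$$\mathcal N\ge\langle JV,V\rangle\ge\langle JU,U\rangle-4d\cdot\frac3{24d}=\frac12-O(h).$$
This proves the claim.

For the slow beam, (17) now gives $T\ge c/(nh)\ge c/\rho$. For the fast beam the term $O(h^2)$ can then be absorbed in $cT^2$, and we get $T\le Cnh/\rho$. Together these inequalities give $(nh)^2\ge c\rho$.

Suppose finally that $M=m_0I$ or $M=m_0Q^2$. Then $M$ is constant in each layer, so $\|V\|_M\ge\frac12\|U\|_M$ for all three choices of $W$. By (19), $m_0\sin^2(\theta/2)\ge\frac18$.

For $M=m_0I$, apply (16)–(18) to the fast beam to get
$$\max(1,T^2)\le CnhT/\rho.$$
For $M=m_0Q^2$, (16) gives $4m_0\cos^2(\theta/2)\ge3\rho^2$, and the slow beam gives
$$\max(1,\rho^2T^2)\le CnhT.$$
In both cases $nh\ge c\rho$.

**(ii)** Put $\omega=\rho^{-1/2}$ and $W=\omega M$. From $0\le H_1+Q^2\le4dI$ we obtain $\frac12\omega^2M\le K\le3M$, so the pair is stable. The operator $S_n^{M,\theta}$ has the form (7) for the symbol
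$$\Gamma(z)=\frac{y-y^{-1}}4\Big[\frac{y-1}{y+1}(4M-K)+\frac{y+1}{y-1}K+\frac2{\sin\theta}H_2\Big],\qquad y=e^{i\theta}z.$$
For $|z|>1$, take the real part of the quadratic form of the bracket and use the arithmetic–geometric mean inequality. This gives
$$|\langle\Gamma(z)u,u\rangle|\ge\frac{|z|^2-1}{2|z|}\|u\|_{4M-K}\|u\|_K\ge\frac{\log|z|}{\sqrt2}\|u\|_W^2.$$
Hence $\Gamma(z)$ is invertible, and the first contour bound of Lemma 3 holds. Further,
$$\Gamma(z)-H=(z-1)\Big[(e^{i\theta}-e^{-i\theta}z^{-1})M+\frac{e^{i\theta}+e^{-i\theta}z^{-1}}{2\sin\theta}H_2\Big].$$
Here $\omega/2\le\sin\theta\le\omega$ and $H_2\le Q^2\le\omega W$. The second contour bound therefore holds whenever $\Lambda\ge1/\omega$.

Since $1/\rho\le a\le1$, we have $W\le(2d+2)\sqrt\rho\,Q$. By (14), Lemma 3 applies with $\Lambda=C\sqrt\rho/h$.

**(iii)** Take $F=H_2G$ for either beam. By (14), $H^{-1}F=U-H^{-1}R=U+O(h)$. The vector $F$ vanishes on $[-\frac34,\frac34]^d$, and each multiplication by $H$ enlarges supports by at most one grid point. Any vector formed as stated thus vanishes on $[-\frac12,\frac12]^d$. Since $Q$ is constant on the support of $U$, its relative error is at least $3^{-1/2}-o(1)>\frac12$. ∎

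## 6. Concluding remarks

In the layered model, the choice of time domain gives two successive gains of order $\sqrt\rho$. The first requires only the rescaling of Theorem 4(ii), whose mass is a sum of a constant mass and the physical one. The second is out of reach of every rescaled leapfrog operator and is attained by (5). By Theorem 4(iii), at most a constant factor remains for nearest-neighbor methods.

Theorem 2 requires neither smooth coefficients nor a high-frequency limit. Theorems 3 and 4 are asymptotic, with a threshold for $h$ that depends on the medium. The constant $\tau$ has not been optimized and no numerical experiments are reported. We therefore make no claim about the contrast at which (5) becomes faster in practice. It also remains open whether the lower bound of Theorem 4(i) persists under Krylov acceleration.

## Appendix A. The need for slow variation

Without (4), no method using only $H$ and diagonal matrices achieves the count of Theorem 2. Let $\nabla$ be the forward difference on a long periodic chain, and let $\delta>0$ be small. With two unknowns $(u_j,v_j)$ per site, put
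$$H=\frac18\begin{pmatrix}i\delta&\nabla\\ \nabla^*&\nabla^*\nabla+i\delta^2\end{pmatrix},\qquad Q=\begin{pmatrix}I&0\\0&\delta I\end{pmatrix}.$$
This matrix is normalized. The quadratic form of $8H_1$ is $\|u+\nabla v\|^2-\|u\|^2$, and $8H_2=\delta Q$. Hence (3) holds and $\Lambda\le8/\delta$.

Take a point source at site $0$ in the second equation. Then $u=i\nabla v/\delta$, and away from the source
$$\nabla^*\nabla v+\frac{\delta^3}{1-i\delta}v=0.$$
As the length of the chain tends to infinity, $v_j$ tends to a multiple of $r^{|j|}$, where $r=1-\delta^{3/2}(1+o(1))$ as $\delta\to0$.

After $n$ multiplications by $H$, an approximation is supported in $|j|\le n$. In the limit, its relative error in $\|\cdot\|_Q$ is at least $|r|^{n+1}$. For small $\delta$ and a sufficiently long chain, relative error $\frac12$ therefore requires
$$n\ge\tfrac12\delta^{-3/2}\ge c\Lambda^{3/2}.$$
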